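# Depth Limits the Symmetry Explanation of Hessian Eigenvectors in Large Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn and Rosenow proposed that the high-curvature Hessian eigenvectors of a ReLU network are nearly orthogonal to the symmetry directions of a linear network. We determine how far this can hold in their student–teacher model, with Gaussian inputs, independent Gaussian weights of common variance, and no biases. The input dimension $N$ diverges at fixed depth $L$ and output dimension $C$. For hidden width $M\gg N$, we compute exactly the overlap of the leading $NC$ eigenvectors with the symmetry subspace. For ReLU it is $0$ at two layers, $0.217$ at three, and $0.974$ at ten. No other linear network removes the discrepancy. We find the best one, and show that the fraction of the leading eigenspace it captures decays as $36\pi^2/L^2$. Pooling $o(N)$ linear networks gains nothing. For $M\propto N$ and the original comparison network, we prove an overlap lower bound that is positive for $L\ge3$ and equals $1-O(L^{-2})$.

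---

*Introduction—*The Hessian of a neural network typically has few large eigenvalues and very many small ones [1]. In linear networks, continuous symmetries produce exact zero modes [2], and the number of remaining modes is known [3]. Kühn and Rosenow [4] interpret the small eigenvalues of ReLU networks as pseudo-Goldstone modes of these symmetries. They test this by comparing Hessian eigenvectors with the symmetry subspace of the linear network that has the same weights. That subspace fills almost all of parameter space, so the substantive claim is that the *leading* eigenvectors avoid it. Their measured overlap is close to zero for two layers and about $0.2$ for three.

This leaves open whether the three-layer residual is a finite-size effect, and whether a better linear comparison network would remove it. Here we answer both questions negatively for wide random networks, and the first also for width proportional to the input dimension. In the wide case we solve the optimization over all linear networks and identify the directions that they miss.

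Several earlier results are close to ours. Karakida *et al.* [5] described the $C$ largest Fisher eigenvalues. Takeishi *et al.* [6] found the leading eigenvectors of the readout block of a wide two-layer ReLU network. Wu *et al.* [7] related the top eigenvectors of layerwise Hessians to mean activations and downstream weights, with proofs for two layers. Both objects appear below. High-dimensional kernels are known to be close to those of linear models [8], and Fisher and tangent-kernel spectra have been computed at proportional width [9]. Arjevani [10] derives eigenvalue clusters from other symmetric reference configurations. These works do not determine the angle between the leading $NC$-dimensional eigenspace of the full Hessian and the symmetry subspace.

*Model and overlaps—*The network has $L\ge2$ weight matrices, $N$ inputs, hidden width $M$, and $C$ outputs:
$$
h_0=x,\qquad h_l=g(W_lh_{l-1})\quad(1\le l<L),\qquad f=W_Lh_{L-1}.
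$$
We write Leaky-ReLU with negative slope $1-\varepsilon$, $0<\varepsilon\le1$, as
$$
g(z)=az+b|z|,\qquad a^2+b^2=1,\qquad a>0,\qquad b/a=\varepsilon/(2-\varepsilon).
$$
The $d$ weights $\theta$ are independent $\mathcal N(0,1/M)$ variables. By homogeneity, neither the normalization of $g$ nor the value of the common variance affects eigenvectors. Brackets denote averages over $x\sim\mathcal N(0,1_N)$.

When the student equals the teacher, the Hessian of the squared loss is a positive multiple of the Fisher matrix [4],
$$
F=\sum_{c=1}^C\langle J_cJ_c^\top\rangle,\qquad J_c(x)=\partial_\theta f_c(x).
$$
Let $v_1,v_2,\dots$ be its orthonormal eigenvectors in order of decreasing eigenvalue, and let $\Pi$ project onto the first $NC$.

For the linear network with the same weights, put $A_l=W_l\cdots W_1$ and $B_l=W_L\cdots W_{l+1}$, with $A_0=1_N$ and $B_L=1_C$. Its *curvature subspace*, the range of its Fisher matrix, is
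$$
\big\{(B_l^\top XA_{l-1}^\top)_{l=1}^L:\ X\in\mathbb R^{C\times N}\big\}.\tag{1}
$$
Let $Q$ project onto it, so that $P=1-Q$ projects onto the symmetry subspace. The overlap of Ref. [4] is $o_i=|Pv_i|^2$.

We define the *coverage* of any subspace with orthogonal projector $R$ by
$$
\mathcal O(R)=\operatorname{Tr}(R\Pi)/(NC).
$$
Thus $1-\mathcal O(Q)$ is the mean of $o_i$ over $i\le NC$, and perfect confinement of the bulk means $\mathcal O(Q)=1$.

Throughout, $L$, $C$ and $\varepsilon$ are fixed as $N\to\infty$, and limits are in probability. Statements about large $L$ refer to the limiting values.

The answers involve the standard correlation map and tangent kernel [11]. With $\eta=2b^2/\pi$, these are
$$
k(t)=t+\eta\big(\sqrt{1-t^2}-t\arccos t\big),\qquad \rho_0(t)=t,\qquad \rho_l=k\circ\rho_{l-1},
$$
$$
\chi_l(t)=\prod_{j=l-1}^{L-2}k'(\rho_j(t)),\qquad \Theta(t)=\sum_{l=1}^L\rho_{l-1}(t)\chi_l(t).
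$$
We abbreviate $r_l=\rho_l(0)$, $p_l=\rho_l'(0)$ and $\lambda=\Theta'(0)$, and set
$$
q=\frac{L\,a^{2(L-1)}}{\lambda},\qquad q_*=\frac{L\,p_{L-1}}{\lambda}.\tag{2}
$$

*Wide networks: the best linear comparison—*We allow comparison networks of the same shape with arbitrary weights, chosen with full knowledge of $\theta$ and $F$. We also allow several of them to be *pooled*, by taking the span of their curvature subspaces.

The missing directions will lie in the *effective-bias subspace*, which consists of all perturbations $(u_l\langle h_{l-1}\rangle^\top)_{l=1}^L$ with arbitrary vectors $u_l$. Such a perturbation shifts the mean preactivation of layer $l$ along $u_l$, as a bias would.

**Theorem 1.** *Let $N\to\infty$ and $M/N\to\infty$.*

*(a) The leading overlaps form a plateau at $1-q$:*
$$
\frac1{NC}\sum_{i\le NC}\big(o_i-(1-q)\big)^2\to0.
$$

*(b) For $1\le n=o(N)$, the supremum of the coverage over all pools of $n$ linear networks tends to $q_*$. One explicit linear network $\theta_*$ attains this limit. A suitable pool of $LNC$ linear networks has coverage tending to $1$.*

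*(c) The coverage of the effective-bias subspace tends to $1-q_*$. The span of this subspace and the curvature subspace of $\theta_*$ has coverage tending to $1$.*

The mechanism is a product rule. The leading eigenvectors are the part of the gradient that is linear in $x$, and each layer's gradient is a backward signal times a forward signal.

One contribution pairs the mean backward signal with the linear part of the forward signal. A linear network can reproduce it. The other pairs the linear part of the backward signal with the mean forward signal. This contribution is spread over order $N$ backward directions, whereas a linear network has at most $C$ per layer. It vanishes in the first layer, whose input has zero mean, and in the last, whose backward signal is constant. Two-layer networks are exceptional because they have no other layers.

*The control parameter is $\varepsilon^2L$—*Since $\varepsilon^2/(2\pi)\le\eta\le\varepsilon^2/\pi$, the next result locates the breakdown.

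**Proposition 2.** *For $L=2$, $q=q_*=1$. For all $L\ge3$ and $0<\varepsilon\le1$,*
$$
1-4\eta^2L^2\le q\le q_*\le\Big[1+\frac{\eta^2(L-2)^3}{45L}\Big]^{-1}.\tag{3}
$$
*At fixed $\varepsilon$ and $L\to\infty$, $q_*\sim36/(\eta L)^2$, and $q$ decays exponentially.*

Among wide networks with $L\ge3$, the limiting coverage therefore approaches $1$ exactly when $\varepsilon^2L\to0$. It approaches $0$ whenever $\varepsilon^2L\to\infty$. Both statements hold for the original and for the optimal comparison. The scale $\varepsilon\sim L^{-1/2}$ is familiar from signal propagation in shaped networks [12].

| Mean overlap of the leading modes, ReLU | $L=2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
|---|---|---|---|---|---|---|
| $M\gg N$, same weights: $1-q$ | 0 | 0.217 | 0.452 | 0.641 | 0.776 | 0.974 |
| $M\gg N$, best linear network: $1-q_*$ | 0 | 0.056 | 0.122 | 0.188 | 0.250 | 0.450 |
| $M=N$, same weights (Theorems 3, 4) | 0.009 | ≥ 0.13 | ≥ 0.30 | ≥ 0.46 | ≥ 0.59 | ≥ 0.87 |

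TABLE I. Values of the limiting formulas at $\varepsilon=1$. The plateau near $0.2$ measured in Ref. [4] for $L=3$, $M=N=20$ is consistent with the last row, and is already close to the wide-limit value.

*Width proportional to the input dimension—*The fully connected student–teacher experiments of Ref. [4] use $M=N$. In this regime, kernel fluctuations contribute to the leading eigenvalues, and the proof of Theorem 1 does not apply. A bound survives, and it holds for a much larger part of the spectrum.

For $\gamma>0$, let $(w_1,\dots,w_L)$ be the unique probability vector satisfying
$$
w_{l+1}=w_l\Big(1-\gamma\sum_{m>l}w_m\Big),\qquad 1\le l<L,\tag{4}
$$
and put
$$
c_l=\frac{a^{2(L-l)}}{\chi_l(0)},\qquad \Omega=\sum_{l=1}^Lw_lc_l .
$$

**Theorem 3.** *Let $N\to\infty$ with $N/M\to\gamma\in(0,\infty)$. Then*
$$
\mathcal O(Q)\le\Omega+o_P(1).
$$
*The same bound holds if $\Pi$ is replaced by the projector onto all eigenvectors with eigenvalue above $\omega_N\operatorname{Tr}F/d$, for any sequence $\omega_N\to\infty$. Moreover, $\Omega<1$ for $L\ge3$, and $\Omega=O(L^{-2})$ at fixed $\varepsilon$ and $\gamma$.*

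Here $w_l$ is the share of the curvature subspace located in layer $l$, and $c_l$ bounds the part of that share which can stay stiff. At large depth, almost all of the linear curvature subspace falls among eigenvalues no larger than the order of the mean eigenvalue.

*Two layers: a small but nonzero leakage—*For $L=2$ one has $\Omega=1$, but the square model can be solved exactly.

**Theorem 4.** *Let $L=2$, $M=N\to\infty$, and $\nu=(1-2/\pi)b^2/a^2$. Then*
$$
1-\mathcal O(Q)\to\frac1\pi\int_0^2\sqrt{4-s^2}\,\sin^2\!\Big(\frac12\arctan\frac{2\nu s}{(1+s^2)^2-\nu(1-s^2)}\Big)\,ds>0.\tag{5}
$$

For ReLU the integral is about $0.009$. This explains the near-zero two-layer overlap of Ref. [4], and shows that it does not vanish as the square model grows.

*Conclusion—*In the Gaussian student–teacher model, linear symmetries describe the leading ReLU eigenvectors very well at two layers, and the description fails at large depth. For wide networks, $q_*$ is the exact limit of what any linear network can explain, and effective biases account for the rest.

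These results do not conflict with the $O(\varepsilon^2)$ eigenvalue bound of Ref. [4]. At fixed depth, the wide-limit coverage also stays far above the chance level $NC/d$. We have not proved that Theorem 3 is tight, and our theorems do not cover trained weights or non-Gaussian data.

## End Matter

*Appendix A: Kernel and perturbation estimates—*We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm over inputs. The ratio $N/M$ is bounded throughout.

We use a standard Gaussian bound: an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries, $m\ge n$, has all singular values within $\sqrt n+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$. In particular, all $\|W_l\|_{\rm op}$ have bounded moments.

Let $z_l=W_lh_{l-1}$ and $D_l=\operatorname{diag}g'(z_l)$, with $g'(0)=a$. The backward signals are $\Delta_L=1_C$ and $\Delta_l=D_lW_{l+1}^\top\Delta_{l+1}$. The two gradients are
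$$
J_c=(\Delta_le_ch_{l-1}^\top)_l,\qquad J_c^{\rm lin}=(B_l^\top e_cx^\top A_{l-1}^\top)_l .
$$
The following lemma is the usual Gaussian conditioning argument [13], applied also to a mixed pair of networks.

**Lemma A1.** *For unit vectors with $t=x\cdot x'\in[-\frac12,\frac12]$,*
$$
\begin{gathered}
h_l(x)\cdot h_l(x')\simeq\rho_l(t),\qquad h_l(x)\cdot A_lx'\simeq a^lt,\\
\Delta_l(x)^\top\Delta_l(x')\simeq\chi_l(t)1_C,\qquad B_l\Delta_l(x)\simeq a^{L-l}1_C,\qquad B_lB_l^\top\simeq1_C .
\end{gathered}
$$
*The errors are $O(M^{-1/2})$ in every $L^p$ norm over the weights, $p<\infty$, uniformly in $t$. The left sides have bounded moments for all $t$.*

*Proof.* The last claim follows from the bounds on $\|W_l\|_{\rm op}$. For the rest, run two passes with the same weights and inputs $x,x'$, each using either $g$ or the identity. Mark the second pass by a prime.

Let $G_l$ be the Gram matrix of $h_l,h_l'$. Given the earlier layers, the $M$ pairs $\sqrt M(z_{l,i},z'_{l,i})$ are independent $\mathcal N(0,G_{l-1})$. By homogeneity, $G_l$ and $M^{-1}\operatorname{Tr}D_lD_l'$ are empirical means, within $O(M^{-1/2})$ of their conditional expectations.

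At unit variances and correlation $s$, the expected $G_l$ has unit diagonal. Its off-diagonal entry is $k(s)$, $as$, or $s$ when two, one, or none of the passes are nonlinear. The corresponding expectations of $M^{-1}\operatorname{Tr}D_lD_l'$ are $k'(s)$, $a$, and $1$. These expectations grow at most linearly in $G_{l-1}$ and are smooth where it is positive definite. The limiting correlations stay in a compact subset of $(-1,1)$, so induction gives all forward estimates.

For the backward estimates, let $E_l$ project onto the span of $h_{l-1},h'_{l-1}$. With independent copies $\widetilde W_l$, set
$$
\widehat W_l=W_l(1-E_l)+\widetilde W_lE_l\qquad(2\le l<L).
$$
Given the earlier layers, $\widehat W_l$ has the law of $W_l$ and is independent of $W_lE_l$. By induction, the $\widehat W_l$ are independent of each other and of all forward vectors.

Now $\Delta_l$ is a matrix product times $W_L^\top$. Replacing each $W_j$ by $\widehat W_j$ changes that product by a matrix of bounded rank and norm that is independent of $W_L$. Hence $\Delta_l$ changes by $O(M^{-1/2})$. After the replacement, each backward step uses an independent Gaussian matrix. Averaging over its $M$ columns gives
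$$
\Delta_l^\top\Delta_l'=(M^{-1}\operatorname{Tr}D_lD_l')\,\Delta_{l+1}^\top\Delta_{l+1}'+O(M^{-1/2}),
$$
which proves the claim. ∎

For independent Gaussian inputs $x,x'$, the radii are independent of the cosine $t$. Also $\|t\|_p=O(N^{-1/2})$, and $|t|>\frac12$ has exponentially small probability. Homogeneity, Taylor expansion at $t=0$, Fubini's theorem and Markov's inequality give, in every $\|\cdot\|_p$ with $p<\infty$,
$$
\begin{aligned}
\Delta_l(x)^\top\Delta_l(x')&=\chi_l(0)1_C+O_P(N^{-1/2}),\\
B_l\Delta_l(x)&=a^{L-l}1_C+O_P(N^{-1/2}).
\end{aligned}\tag{A1}
$$
In the same way, with errors $O_P(1+N/\sqrt M)$,
$$
\begin{aligned}
h_l(x)\cdot h_l(x')&\simeq r_l|x||x'|+p_l\,x\cdot x',\\
J_c(x)\cdot J_{c'}(x')&\simeq\delta_{cc'}\big[\Theta(0)|x||x'|+\lambda\,x\cdot x'\big],\\
J_c^{\rm lin}(x)\cdot J_{c'}(x')&\simeq\delta_{cc'}La^{L-1}x\cdot x'.
\end{aligned}\tag{A2}
$$
Bars will denote input means and tildes the centered quantities. Averaging (A1) gives $\bar\Delta_l^\top\bar\Delta_l\to\chi_l(0)1_C$.

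The second lemma is a Davis–Kahan type bound, proved by the curvature argument of Ref. [14].

**Lemma A2.** *Let $F,H,G$ be positive semidefinite, with $\operatorname{rank}(F-H)\le C$. Suppose that $m$ eigenvalues of $G$ are at least $\alpha$ and the rest are at most $\alpha'<\alpha$. Then the projectors onto the top $m$ eigenvectors satisfy*
$$
\|\Pi_F-\Pi_G\|\le K_{\alpha,\alpha'}\big(\sqrt C+\|H-G\|\big).
$$

*Proof.* Put $\phi(Y)=-(1+Y)^{-1}$. The difference $\phi(F)-\phi(H)$ has rank at most $C$ and operator norm at most $1$. The resolvent identity gives $\|\phi(H)-\phi(G)\|\le\|H-G\|$. Since $\Pi_F$ maximizes $\operatorname{Tr}\phi(F)R$ over rank-$m$ projectors $R$,
$$
\tfrac12[\phi(\alpha)-\phi(\alpha')]\,\|\Pi_G-\Pi_F\|^2\le\operatorname{Tr}\phi(G)(\Pi_G-\Pi_F)\le\operatorname{Tr}[\phi(G)-\phi(F)](\Pi_G-\Pi_F).
$$
Apply Cauchy–Schwarz. ∎

*Appendix B: Proof of Theorem 1—*Write $Y\approx Z$ for $\|Y-Z\|=o_P(\sqrt N)$. Since $M/N\to\infty$, the errors in (A2) have this size.

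*(i) The leading eigenspace.* Define $\mathcal J\varphi=\sum_c\langle J_c\varphi_c\rangle$ on square-integrable $\mathbb R^C$-valued functions, so that $F=\mathcal J\mathcal J^*$. Let $\iota$ be the isometry sending $X\in\mathbb R^{C\times N}$ to the function $Xx$. The projector $\iota\iota^*$ has kernel $(x\cdot x')1_C$. Let $R_0$ project onto the $C$ functions $|x|e_c$, which are orthogonal to all linear functions, and put $R_2=1-R_0-\iota\iota^*$.

Set $V=\mathcal J\iota/\sqrt\lambda$. By (A2),
$$
V^\top V\approx1,\qquad \|\mathcal JR_2\mathcal J^*\|=\|R_2\mathcal J^*\mathcal JR_2\|=o_P(\sqrt N).
$$
Replacing the singular values of $V$ by $1$ gives an isometry $U$ with $U\approx V$ and $UU^\top\approx VV^\top$. We have
$$
F=\lambda VV^\top+\mathcal JR_2\mathcal J^*+\mathcal JR_0\mathcal J^*,
$$
and the last term has rank at most $C$. Lemma A2 with $G=\lambda UU^\top$ yields $\Pi\approx UU^\top\approx VV^\top$.

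The difference $\Pi-VV^\top$ has rank at most $2NC$, so its trace norm is $o_P(N)$. Uniformly over all projectors $R$,
$$
\mathcal O(R)=\|RV\|^2/(NC)+o_P(1).\tag{B1}
$$

*(ii) The plateau.* Let $V_0X=L^{-1/2}(B_l^\top XA_{l-1}^\top)_l$. Applying the Gaussian singular-value bound to $W_l$ on the range of $A_{l-1}$ gives $\|A_l^\top A_l-1\|_{\rm op}\to0$ for $l<L$. Together with $B_lB_l^\top\to1_C$, this shows that $V_0^\top V_0-1$ and $Q-V_0V_0^\top$ tend to zero in operator norm.

The last line of (A2) gives $V_0^\top U\approx V_0^\top V\approx\sqrt q\,1$. Therefore $U^\top QU\approx q1$, and $\Pi Q\Pi\approx q\Pi$. The diagonal entries of $\Pi Q\Pi-q\Pi$ in the basis $v_i$, $i\le NC$, are $1-o_i-q$. This proves (a).

*(iii) The product rule.* Put $\bar A_l=\langle h_lx^\top\rangle$. Gaussian integration by parts gives $\bar A_l=\langle\partial h_l/\partial x\rangle$, so $\|\bar A_l\|_{\rm op}=O_P(1)$. Since $\sqrt\lambda\,VX=(\langle\Delta_lXx\,h_{l-1}^\top\rangle)_l$, we have exactly $\sqrt\lambda\,V=V_1+V_2+V_3$, where
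$$
V_1X=(\bar\Delta_lX\bar A_{l-1}^\top)_l,\qquad V_2X=(\langle\tilde\Delta_lXx\rangle\bar h_{l-1}^\top)_l,\qquad V_3X=(\langle\tilde\Delta_lXx\,\tilde h_{l-1}^\top\rangle)_l .
$$

Centering a kernel in both arguments removes constants and increases $\|\cdot\|_p$ by at most a factor $4$. By (A1) and (A2),
$$
\|\tilde\Delta_l(x)^\top\tilde\Delta_l(x')\|_4=O_P(N^{-1/2}),\qquad \|\tilde h_l(x)\cdot\tilde h_l(x')\|_2=O_P(\sqrt N).\tag{B2}
$$
Hölder's inequality and $\|x\cdot x'\|_4=O(\sqrt N)$ now give
$$
\|V_3\|^2=\sum_l\Big\langle\operatorname{Tr}[\tilde\Delta_l(x)^\top\tilde\Delta_l(x')]\,(x\cdot x')\,\tilde h_{l-1}(x)\cdot\tilde h_{l-1}(x')\Big\rangle=O_P(\sqrt N).
$$
Thus $V_3\approx0$.

Next, (A2) gives $\|\bar A_l\|^2=\langle(x\cdot x')\,h_l(x)\cdot h_l(x')\rangle=Np_l+o_P(N)$. Because $\chi_l(0)p_{l-1}=p_{L-1}$,
$$
\|V_1\|^2=\sum_l\|\bar\Delta_l\|^2\|\bar A_{l-1}\|^2=\lambda q_*NC+o_P(N).\tag{B3}
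$$

Let $R_{\rm b}$ project onto the effective-bias subspace. It multiplies block $l$ from the right by the projector onto $\bar h_{l-1}$. Hence $R_{\rm b}V_2=V_2$ and
$$
\|R_{\rm b}V_1\|^2\le\sum_l\|\bar\Delta_l\|^2\|\bar A_{l-1}\|_{\rm op}^2=O_P(1).
$$
It follows that $\sqrt\lambda R_{\rm b}V\approx V_2$ and $\sqrt\lambda(1-R_{\rm b})V\approx V_1$. Equations (B1) and (B3) give $\mathcal O(R_{\rm b})\to1-q_*$. We also obtain $\operatorname{Tr}V_1^\top V_2=o_P(N)$.

*(iv) No small pool exceeds $q_*$.* Fix any pool of $n$ networks, with projector $R$. By (1), there are projectors $E_l$ of rank at most $nC$ such that every vector $(Y_l)_l$ in the pool satisfies $E_lY_l=Y_l$.

Let $Z_{lc}=\langle\tilde\Delta_le_cx^\top\rangle$, and let $\Gamma_{lc}$ be the covariance matrix of $\Delta_le_c$. Bessel's inequality gives $Z_{lc}Z_{lc}^\top\preceq\Gamma_{lc}$. Moreover, $\|\Gamma_{lc}\|$ equals the $L^2$ norm of the $(c,c)$ entry of the first kernel in (B2), so it is $O_P(N^{-1/2})$. Since $|\bar h_l|^2=O_P(N)$,
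$$
\|RV_2\|^2\le\sum_{l,c}|\bar h_{l-1}|^2\operatorname{Tr}(E_l\Gamma_{lc})\le\sqrt{nC}\sum_{l,c}|\bar h_{l-1}|^2\|\Gamma_{lc}\|=O_P(\sqrt{nN}).
$$
The bound does not depend on the pool. For $n=o(N)$ we get $\sqrt\lambda\|RV\|\le\|V_1\|+o_P(\sqrt N)$. By (B1) and (B3), $\mathcal O(R)\le q_*+o_P(1)$ uniformly.

*(v) A network attaining $q_*$.* With probability tending to one, every $\bar\Delta_l$ has rank $C$. For $1\le l<L$, obtain $A_l^\circ$ by projecting the columns of $\bar A_l$ onto $\ker\bar\Delta_l^\top$. If necessary, perturb it by norm at most $1$ within this kernel to make it injective, which is possible because $M-C\ge N$. Then
$$
\bar\Delta_l^\top A_l^\circ=0,\qquad \|A_l^\circ-\bar A_l\|\le\sqrt C\|\bar A_l\|_{\rm op}+1=O_P(1).
$$
Using pseudoinverses, define $\theta_*$ by
$$
W_1^\circ=A_1^\circ,\qquad W_l^\circ=A_l^\circ(A_{l-1}^\circ)^++(\bar\Delta_l^\top)^+\bar\Delta_{l-1}^\top\quad(1<l<L),\qquad W_L^\circ=\bar\Delta_{L-1}^\top .
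$$
For $1<l<L$ we have $W_l^\circ A_{l-1}^\circ=A_l^\circ$ and $\bar\Delta_l^\top W_l^\circ=\bar\Delta_{l-1}^\top$. So the forward and backward products of $\theta_*$ are $A_l^\circ$ and $\bar\Delta_l^\top$.

Its curvature subspace, with projector $Q_*$, is therefore the range of $V_1^\circ X=(\bar\Delta_lXA_{l-1}^{\circ\top})_l$, where $A_0^\circ=1_N$. Since $V_1^\circ\approx V_1$, Cauchy–Schwarz and step (iii) give
$$
\sqrt\lambda\,\|Q_*V\|\ge\frac{\sqrt\lambda\operatorname{Tr}V^\top V_1^\circ}{\|V_1^\circ\|}=\|V_1\|-o_P(\sqrt N).
$$
Hence $\mathcal O(Q_*)\to q_*$.

*(vi) Completing the eigenspace.* Because $\sqrt\lambda V\approx V_1^\circ+V_2$, any subspace containing the ranges of both maps has coverage tending to $1$. This finishes (c).

The range of $V_2$ lies in the span of at most $(L-2)NC$ vectors, each a rank-one matrix $uv^\top$ in a single layer $1<l<L$. Each belongs to the curvature subspace of some linear network. Indeed, set its $l$th matrix to zero and choose the others so that $B_l^\top e_1=u$ and $A_{l-1}e_1=v$. All other blocks in (1) then vanish. Pooling these networks with $\theta_*$ finishes (b). ∎

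*Appendix C: Dependence on depth—*We prove Proposition 2. We have $k'(t)=1-\eta\arccos t$, $k''(t)=\eta/\sqrt{1-t^2}$, $k'(0)=a^2\ge\frac12$, and $p_j=\prod_{i<j}k'(r_i)$. The $r_j$ increase strictly from $r_0=0$. Differentiating $\Theta$ gives $\lambda=p_{L-1}(L+S)$, where
$$
S=\sum_{1\le m\le j\le L-2}r_m\frac{p_j}{p_m}\frac{k''(r_j)}{k'(r_j)}.
$$
Consequently,
$$
q_*=\frac1{1+S/L},\qquad q=q_*\prod_{j=0}^{L-2}\frac{a^2}{k'(r_j)}.\tag{C1}
$$
The factor with $j=0$ equals $1$, and all others are at most $\vartheta:=a^2/k'(r_1)<1$. This proves the claim for $L=2$, the inequality $q\le q_*$, and the exponential decay of $q$.

*(i) Upper bound in (3).* Write $r_j=\cos\varphi_j$, with $\varphi_0=\pi/2$. Monotonicity and concavity of the sine give
$$
(\varphi_j-\varphi_{j+1})\sin\varphi_j\ge r_{j+1}-r_j=\eta\int_0^{\varphi_j}s\sin s\,ds\ge\frac\eta3\varphi_j^2\sin\varphi_j .
$$
Thus $1/\varphi_j\ge2/\pi+\eta j/3$. As $\eta\le1/\pi$, we obtain $k'(r_j)\ge(j+3)/(j+6)$, and hence $p_j/p_m\ge(m/j)^3$.

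For $m\le j$, we also have $r_m\ge1-2\varphi_m/\pi$ and $k''(r_j)\ge\eta/\varphi_m$. Therefore $r_mk''(r_j)\ge\eta^2m/3$. Using $k'\le1$,
$$
S\ge\frac{\eta^2}3\sum_{j=1}^{L-2}\sum_{m=1}^j\frac{m^4}{j^3}\ge\frac{\eta^2(L-2)^3}{45}.
$$

*(ii) Lower bound in (3).* It is trivial unless $\eta L\le\frac12$. In that case $r_j\le\eta j\le\frac12$ for $j\le L$. So $k''(r_j)/k'(r_j)\le3\eta$, which gives $S\le\eta^2L^3$. Also
$$
1-\frac{a^2}{k'(r_j)}=\frac{\eta\arcsin r_j}{k'(r_j)}\le3\eta^2j.
$$
Equation (C1) yields $1-q\le\frac52\eta^2L^2$.

*(iii) Large depth.* At fixed $\eta$, the recursion in (i) reads $\varphi_{j+1}=\varphi_j-\eta\varphi_j^2/3+O(\varphi_j^3)$. Hence $1/\varphi_j=\eta j/3+O(\log j)$, in agreement with the known ReLU asymptotics [15].

Then $k'(r_j)=1-3/j+O(j^{-2}\log j)$, so $j^3p_j$ has a positive limit. It follows that $\sum_{m\le j}r_mp_j/p_m\sim j/4$, while $k''(r_j)/k'(r_j)\sim\eta^2j/3$. Thus $S\sim\eta^2L^3/36$. ∎

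*Appendix D: Proof of Theorem 3—*Define
$$
\Sigma=\sum_{l=1}^LA_{l-1}^\top A_{l-1}\succeq1,\qquad \hat w_l=N^{-1}\operatorname{Tr}A_{l-1}\Sigma^{-1}A_{l-1}^\top .
$$
The $\hat w_l$ form a probability vector.

*(i) The layer shares converge.* The gradient of $N\hat w_l$ with respect to any weight matrix has rank $O(N)$, and its operator norm is bounded by a polynomial in the $\|W_j\|_{\rm op}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\hat w_l\le M^{-1}\mathbb E\|\nabla\hat w_l\|^2=O(N^{-2})$.

Fix $l<L$ and abbreviate
$$
W=W_l,\qquad Y=A_{l-1}\Sigma^{-1}A_{l-1}^\top,\qquad T=\sum_{m=l}^{L-1}(W_m\cdots W_{l+1})^\top(W_m\cdots W_{l+1}).
$$
The matrix $\Sigma$ depends on $W$ only through the term $A_{l-1}^\top W^\top TWA_{l-1}$. Therefore
$$
\partial Y/\partial W_{ij}=-Y(e_je_i^\top TW+W^\top Te_ie_j^\top)Y.
$$
Gaussian integration by parts in $N\hat w_{l+1}=\sum_{ij}W_{ij}(WY)_{ij}$ gives
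$$
N\,\mathbb E\hat w_{l+1}=\mathbb E\Big[\operatorname{Tr}Y-\frac1M\operatorname{Tr}Y\operatorname{Tr}(WYW^\top T)-\frac1M\operatorname{Tr}(YW^\top TWY)\Big].
$$
Here $\operatorname{Tr}Y=N\hat w_l$ and $\operatorname{Tr}(WYW^\top T)=N\sum_{m>l}\hat w_m$, and the last term has expectation $O(1)$. By the variance bound, every subsequential limit of $(\mathbb E\hat w_l)_l$ is a probability vector solving (4).

Such a solution has no zero entry, because a zero would propagate forward through (4) and then backward to all entries. We can thus solve backward, $w_l=w_{l+1}/(1-\gamma\sum_{m>l}w_m)$, with positive denominators. Of two solutions, the one with larger $w_L$ would be larger in every entry, contradicting normalization. So the solution is unique, and $\hat w_l\to w_l$.

*(ii) Splitting the curvature subspace.* The map $\Psi X=(B_l^\top X\Sigma^{-1/2}A_{l-1}^\top)_l$ has range (1). Since $B_lB_l^\top\to1_C$, we have $\|\Psi^\top\Psi-1\|_{\rm op}\to0$. Hence, uniformly over projectors $R$,
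$$
\operatorname{Tr}QR=\|R\Psi\|^2+o_P(N).
$$
Write
$$
B_l^\top=\frac{a^{L-l}}{\chi_l(0)}\bar\Delta_l+\Xi_l,
$$
and split $\Psi=\Psi_1+\Psi_2$ accordingly. Step (i) gives
$$
\|\Psi_1\|^2=\sum_l\frac{a^{2(L-l)}}{\chi_l(0)^2}\|\bar\Delta_l\|^2N\hat w_l=NC\,\Omega+o_P(N).
$$

By (A1), $\|\Xi_l^\top\Delta_l(x)\|_4=O_P(N^{-1/2})$. Since $\|A_{l-1}\Sigma^{-1/2}\|_{\rm op}\le1$ and $|h_l(x)|\le O_P(1)|x|$,
$$
\operatorname{Tr}\Psi_2^\top F\Psi_2=\sum_c\langle\|\Psi_2^\top J_c\|^2\rangle\le L\sum_l\big\langle\|\Xi_l^\top\Delta_l\|^2|h_{l-1}|^2\big\rangle=O_P(1).
$$
Let $\Pi_{\ge\tau}$ be the spectral projector of $F$ for $[\tau,\infty)$. From $\Pi_{\ge\tau}\preceq F/\tau$ we get $\|\Pi_{\ge\tau}\Psi_2\|^2=O_P(1/\tau)$. Whenever $N\tau\to\infty$, the triangle inequality yields
$$
\operatorname{Tr}Q\Pi_{\ge\tau}\le NC\,\Omega+o_P(N).\tag{D1}
$$

*(iii) There are enough large eigenvalues.* The map $X\mapsto(B_1^\top X,0,\dots,0)$ has operator norm $1+o_P(1)$. Composed with the operator $\mathcal J^*$ of Appendix B, it sends $X$ to the function $(B_1\Delta_1(x))^\top Xx$. By (A1), this composition differs from $a^{L-1}\iota$ by $O_P(1)$ in Hilbert–Schmidt norm. So all but $O_P(1)$ of its $NC$ singular values exceed $\frac34a^{L-1}$.

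By the min–max principle, $F$ has at least $NC-O_P(1)$ eigenvalues above $\tau_0=a^{2L-2}/2$. Applying (D1) at $\tau_0$ bounds $\mathcal O(Q)$. The same count gives $\operatorname{Tr}F/d\ge\text{const}/N$ with probability tending to one, because $d=O(N^2)$. So (D1) also covers the threshold $\omega_N\operatorname{Tr}F/d$.

*(iv) The size of $\Omega$.* We have
$$
c_l=\prod_{j=l-1}^{L-2}\frac{a^2}{k'(r_j)}\le\min(1,\vartheta^{L-l-1}).
$$
For $L\ge3$, $c_1<1$ and $w_1>0$, so $\Omega<1$. To get $\Omega=O(L^{-2})$, it suffices to prove $w_m\le K_\gamma/m^2$ with $K_\gamma$ independent of $L$.

The $w_l$ decrease. For $j\ge0$, the indices $l\le m$ with $2^jw_m\le w_l<2^{j+1}w_m$ therefore form an interval, of length $n_j$ say. Multiplying (4) across a nonempty interval gives
$$
\tfrac12\le\exp\big[-\gamma2^jw_m\,n_j(n_j-1)/2\big],
$$
so $n_j\le1+(2\ln2/(\gamma2^jw_m))^{1/2}$. At most $1+\log_2(1/w_m)$ intervals are nonempty. Summing gives $m=O_\gamma(w_m^{-1/2})$, as required. ∎

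*Appendix E: The square two-layer model—*We prove Theorem 4. Write $W=W_1$ and $B=W_2$. Then
$$
J_c=aJ_c^{\rm lin}+\big((\Delta_1-aB^\top)e_cx^\top,\ b\,e_c|Wx|^\top\big),
$$
with the absolute value taken entrywise. The two terms are odd and even in $x$, respectively, so their cross term in $F$ vanishes, as observed in Ref. [4]. Removing the mean of the even term changes $F$ by rank at most $C$. It leaves $H=a^2F_{\rm lin}+\Gamma$, where $\Gamma$ is the sum over $c$ of the covariances of the even terms.

We estimate the blocks of $\Gamma$. Since $\chi_1(0)=a^2$, (A1) and Lemma A1 give
$$
\|\Gamma_{11}\|\le\big\|(\Delta_1(x)-aB^\top)^\top(\Delta_1(x')-aB^\top)\;x\cdot x'\big\|_2=O_P(1).
$$
If two rows of $W$ have lengths $\ell,\ell'$ and cosine $t$, the corresponding entries of $|Wx|$ have covariance
$$
\tfrac2\pi\ell\ell'\big(\sqrt{1-t^2}+t\arcsin t-1\big).
$$
This is $(1-2/\pi)\ell^2$ on the diagonal and $O(\ell\ell't^2)$ off it. Since $\mathbb Et^4=O(N^{-2})$ and $\mathbb E(\ell^2-1)^2=2/N$, we get $\|\Gamma_{22}-a^2\nu1\|=O_P(1)$. Positivity of $\Gamma$ gives $\|\Gamma_{12}\|^2\le\|\Gamma_{11}\|\,\|\Gamma_{22}\|=O_P(\sqrt N)$. Hence
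$$
H\approx a^2(F_{\rm lin}+\nu E),
$$
where $E$ projects onto the second-layer parameters.

Now $F_{\rm lin}=\Phi\Phi^\top$ with $\Phi X=(B^\top X,XW^\top)$. Replacing $B$ by $(BB^\top)^{-1/2}B$ changes $F_{\rm lin}$ and $Q$ by $o_P(1)$ in operator norm and by rank at most $2NC$. We may therefore take $BB^\top=1_C$ in both.

For each singular triple $Wv=su$ and each $c$, consider the orthonormal pair $(B^\top e_cv^\top,0)$ and $(0,e_cu^\top)$. These pairs span $NC$ mutually orthogonal planes. The matrix $F_{\rm lin}+\nu E$ vanishes on their orthogonal complement, and on each plane it equals
$$
\begin{pmatrix}1&s\\ s&s^2+\nu\end{pmatrix}.
$$
The larger eigenvalue is at least $1$. The determinant is $\nu$, so the smaller eigenvalue is at most $\nu<1$. By Lemma A2, $\Pi$ agrees up to $o_P(\sqrt N)$ with the projector onto the $NC$ upper eigenvectors.

In each plane, $Q$ projects onto $(1,s)$. Twice the polar angle of this vector is the argument of $1-s^2+2is$. Twice the polar angle of the upper eigenvector is the argument of $1-s^2-\nu+2is$. The angle between the two vectors is therefore the argument of the sine in (5).

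By the Marchenko–Pastur theorem, the empirical law of the singular values of $W$ converges to the density $\sqrt{4-s^2}/\pi$ on $[0,2]$. Averaging the squared sine gives (5). ∎
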